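\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of the Corrected Tracking Theorem\\
for a CNN-based Adaptive Controller
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This letter gives a short proof of the asymptotic tracking theorem of Ryu and Choi for their convolutional neural network (CNN)-based adaptive controller, under their bounds on the weights, the Jacobian, and the approximation error. The proof has three features: 1) it integrates two scalar linear inequalities, with no composite Lyapunov function, projection lemma, or Barbalat's lemma; 2) it covers the whole range in which the original proof is valid, namely a design matrix with negative-definite symmetric part and a scalar learning rate, under a weaker gain condition; and 3) with this new gain condition, it applies to every symmetric positive-definite learning rate matrix. The original statement omits the two restrictions in 2). Explicit equilibria show that it is false when either one is removed.
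\end{abstract}

\section{Introduction}

Adaptive controllers built on neural networks (NNs) are usually analyzed with one Lyapunov function that combines the tracking error and the weight estimation error. This approach was carried over to deep NNs in \cite{Patil}. Ryu and Choi \cite{RyuChoi} applied it to an end-to-end controller based on a convolutional neural network (CNN), which combines a signum term, a projection operator \cite{Krstic}, and the e-modification of \cite{Narendra}. Their main theorem asserts that the tracking error converges to zero under an explicit gain condition.

The proof in \cite{RyuChoi}, which is the only one we know, removes the projection by a lemma from \cite{Krstic}, estimates three cross terms that do not cancel, completes a square in the weight estimation error, and concludes by Barbalat's lemma. It also uses two properties that the statement does not list: the design matrix $A_c$ satisfies $A_c+A_c^\top\prec0$, and the learning rate matrix $\Gamma$ is a multiple of the identity.

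A different and well-known technique is to bound the weights of a damped adaptation law on their own, without reference to the ideal weights. For the e-modification, we recall an invariant ball being obtained this way in \cite{Ge}. For the $\sigma$-modification, \cite[Theorem 1]{Calme} differentiates the weight norm to obtain an ultimate bound. Such bounds do not by themselves give the theorem of \cite{RyuChoi}. The weights may start outside the invariant ball and never approach it, because the damping fades with the tracking error.

This letter shows that the technique nevertheless gives a complete proof. The excess of the weight norm over the radius of the ball is bounded by a positive decreasing function $z$. The term that this excess contributes to the derivative of the squared tracking error is at most a constant times $-\dot z$, so it is integrable whether or not $z$ tends to zero. Convergence then follows from the textbook fact that a stable first-order filter maps an integrable input to a vanishing output.

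The argument assumes the bounds of \cite{RyuChoi} and $A_c+A_c^\top\prec0$. For scalar $\Gamma$, it gives the original theorem with the original constants, including equality in the gain condition. For general $\Gamma$, it gives a corrected gain condition. The statement as printed, with an arbitrary Hurwitz $A_c$ and an arbitrary $\Gamma$, cannot be proved, and Section~\ref{sec: examples} gives a counterexample for each omitted restriction. The Appendix shows that the printed condition does suffice for every $\Gamma$ when $A_c$ is diagonal and Hurwitz. The main proof uses neither of these supplements.

\section{Problem Formulation}

The following notation is used.
\begin{itemize}
    \item $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of a matrix, and $A^{-\top}\triangleq(A^{-1})^\top$.
    \item $A\prec0$ means that the symmetric matrix $A$ is negative definite. A matrix is \emph{scalar} if it is a multiple of $I$.
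    \item $\sgn(\cdot)$ acts componentwise, and $\sgn(0)$ may take any value in $[-1,1]$. Thus $v^\top\sgn(v)=\|v\|_1\ge\|v\|$.
\end{itemize}

The plant is
\begin{equation}
    \dot x=f(x)+u,\qquad x,u\in\mathbb{R}^n,
    \label{eq: plant}
\end{equation}
with $f$ smooth and unknown. Given a continuously differentiable reference $x_d$, the objective is to drive $e\triangleq x-x_d$ to zero. For a Hurwitz design matrix $A_c$, \eqref{eq: plant} reads
\begin{equation}
    \dot e=A_ce+\Lambda+u,\qquad \Lambda\triangleq f(x)-A_ce-\dot x_d .
    \label{eq: open loop}
\end{equation}

\section{Controller Design}

The controller is that of \cite{RyuChoi}. Let $\Phi(X,\theta)\in\mathbb{R}^n$ be the output of the CNN, where $X$ is a matrix of stacked sensor data and $\theta\in\mathbb{R}^\Xi$ collects all weights and biases. Let $\Phi'\triangleq\partial\Phi/\partial\theta$, and write $\hat\Phi$ and $\hat\Phi'$ for the values at the current estimate $\hat\theta$. The control input is
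\begin{equation}
    u=-\hat\Phi-k_s\sgn(e),\qquad k_s>0.
    \label{eq: control}
\end{equation}

Let $\theta^*$ be the constant ideal weight vector, and let $\epsilon\triangleq\Lambda-\Phi(X,\theta^*)$ be its approximation error. The lumped error
\[
    \Delta\triangleq\epsilon+\big[\Phi(X,\theta^*)-\hat\Phi-\hat\Phi'(\theta^*-\hat\theta)\big]
\]
adds the Taylor remainder to $\epsilon$. Substituting \eqref{eq: control} into \eqref{eq: open loop} gives the identity
\begin{equation}
    \dot e=A_ce-k_s\sgn(e)+\hat\Phi'(\theta^*-\hat\theta)+\Delta .
    \label{eq: error}
\end{equation}

\section{Weight Adaptation Law}

The weights are updated by
\begin{equation}
    \dot{\hat\theta}=\proj[\tau],\qquad
    \tau\triangleq-\Gamma(A_c^{-1}\hat\Phi')^\top e-\rho\|e\|\hat\theta,
    \label{eq: adaptation}
\end{equation}
with a symmetric positive-definite learning rate matrix $\Gamma$ and a damping factor $\rho>0$. For the ball $\|\theta\|\le\bar\theta$, the projection operator of \cite[Appendix E]{Krstic} has, by definition, the form
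\begin{equation}
    \proj[\tau]=\tau-\mu\Gamma\hat\theta,\qquad\mu\ge0.
    \label{eq: proj}
\end{equation}
The multiplier $\mu$ vanishes away from the boundary of the ball. On the boundary it equals $\max\{\hat\theta^\top\tau,0\}/(\hat\theta^\top\Gamma\hat\theta)$, which keeps $\hat\theta$ in the ball.

A \emph{solution} is a locally absolutely continuous pair $(e,\hat\theta)$ on $[0,\infty)$ that satisfies \eqref{eq: error} and \eqref{eq: adaptation} almost everywhere. Sliding motions are therefore included, and all derivatives below are understood almost everywhere. As in \cite{RyuChoi}, the subject is the convergence of solutions rather than their existence. The constants in the gain condition are defined by the following standing bounds of \cite{RyuChoi}.

\begin{assum}\label{assum: bounds}
There are positive constants $\bar\theta$, $\Phi'_M$, and $\bar\Delta$ such that $\|\theta^*\|\le\bar\theta$ and, along the solution,
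\[
    \|\hat\theta\|\le\bar\theta,\qquad
    \|\hat\Phi'\|\le\Phi'_M,\qquad
    \|\Delta\|\le\bar\Delta .
\]
\end{assum}

The CNN depends on $X$ only through the bounded matrix $\tanh(X)$. Hence, for smooth activation functions, $\hat\Phi'$ and the Taylor remainder are bounded on the weight ball by compactness. The boundedness of $\epsilon$ is a hypothesis, both here and in \cite{RyuChoi}.

\section{Stability Analysis}

Theorem 1 of \cite{RyuChoi} asserts that $e\to0$ whenever
\begin{equation}
    \beta_1\beta_2^2+\bar\Delta\le k_s,
    \label{eq: original gain}
\end{equation}
where
\[
    \beta_1\triangleq\rho\|\Gamma^{-1}\|,\qquad
    \beta_2\triangleq\frac{\Phi'_M(\|A_c^{-1}\|+1)+\beta_1\bar\theta}{2\beta_1}.
\]
To state the corrected theorem, define
\[
    r\triangleq\|\Gamma\|\,\|A_c^{-1}\|\,\Phi'_M/\rho,\qquad
    \chi\triangleq\|\Gamma\|\,\|\Gamma^{-1}\|\ge1 .
\]

\begin{theorem}\label{thm: main}
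Let $A_c+A_c^\top\prec0$. Every solution of the closed loop \eqref{eq: plant}, \eqref{eq: control}, \eqref{eq: adaptation} that satisfies Assumption~\ref{assum: bounds} has $e\to0$ as $t\to\infty$, provided that
\begin{equation}
    \Phi'_M(\bar\theta+r)+\bar\Delta\le k_s.
    \label{eq: gain}
\end{equation}
Condition \eqref{eq: gain} holds whenever $\chi\beta_1\beta_2^2+\bar\Delta\le k_s$, which for scalar $\Gamma$ is exactly \eqref{eq: original gain}.
\end{theorem}

\begin{proof}
Define $z(t)\triangleq\bar\theta\exp(-\rho\int_0^t\|e\|\,ds)$. Then $\dot z=-\rho\|e\|z$ and $\int_0^\infty|\dot z|\,dt\le\bar\theta$.

First consider the weights. By \eqref{eq: adaptation} and \eqref{eq: proj}, $\hat\theta^\top\dot{\hat\theta}\le\hat\theta^\top\tau\le\rho\|e\|\|\hat\theta\|(r-\|\hat\theta\|)$, so
\begin{equation}
    \frac{d}{dt}\|\hat\theta\|\le-\rho\|e\|\big(\|\hat\theta\|-r\big).
    \label{eq: weight ineq}
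\end{equation}
(Where $\hat\theta=0$, the norm is minimal, so its derivative is zero if it exists.) Thus $(\|\hat\theta\|-r)/z$ is nonincreasing. Its initial value is at most $1$, and therefore $\|\hat\theta\|\le r+z$.

Next consider the tracking error. By \eqref{eq: gain},
\[
    \|\hat\Phi'(\theta^*-\hat\theta)+\Delta\|
    \le\Phi'_M(\bar\theta+r+z)+\bar\Delta
    \le k_s+\Phi'_Mz .
\]
Let $-\lambda<0$ be the largest eigenvalue of $A_c+A_c^\top$, and let $c\triangleq2\Phi'_M/\rho$. Since $e^\top\sgn(e)\ge\|e\|$, \eqref{eq: error} gives
\begin{equation}
    \frac{d}{dt}\|e\|^2\le-\lambda\|e\|^2+2\Phi'_M\|e\|z
    =-\lambda\|e\|^2+c|\dot z| .
    \label{eq: error ineq}
\end{equation}
Integration yields
\begin{equation}
\begin{aligned}
    \|e(t)\|^2\le{}&\exp(-\lambda t)\|e(0)\|^2\\
    &+c\int_0^t\exp(-\lambda(t-s))\,|\dot z(s)|\,ds .
\end{aligned}
\label{eq: estimate}
\end{equation}
Because $|\dot z|$ is integrable, the right side tends to zero by dominated convergence.

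For the last assertion, put $p=\Phi'_M$ and $q=\Phi'_M\|A_c^{-1}\|+\beta_1\bar\theta$. Then
\begin{equation}
    \beta_1\beta_2^2=\frac{(p+q)^2}{4\beta_1}\ge\frac{pq}{\beta_1}
    =\Phi'_M\Big(\bar\theta+\frac r\chi\Big),
    \label{eq: amgm}
\end{equation}
and multiplying by $\chi\ge1$ completes the proof.
\end{proof}

\begin{remark}
With the other constants fixed, the threshold in \eqref{eq: original gain} exceeds $\beta_1\bar\theta^2/4$ and so diverges as $\rho\to\infty$. The threshold in \eqref{eq: gain} instead decreases to $\Phi'_M\bar\theta+\bar\Delta$. In addition, \eqref{eq: estimate} gives $\|e(t)\|^2\le\|e(0)\|^2+2\Phi'_M\bar\theta/\rho$ on any interval $[0,T)$ on which the solution exists and Assumption~\ref{assum: bounds} holds.
\end{remark}

\begin{remark}
Inequality \eqref{eq: weight ineq} cannot be replaced by the crude bound $\|\theta^*-\hat\theta\|\le2\bar\theta$, which would require $k_s\ge2\Phi'_M\bar\theta+\bar\Delta$. When $\beta_1\bar\theta=\Phi'_M(1+\|A_c^{-1}\|)$, condition \eqref{eq: original gain} allows $k_s=(1+\|A_c^{-1}\|)\Phi'_M\bar\theta+\bar\Delta$. This is smaller whenever $\|A_c^{-1}\|<1$.
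\end{remark}

\begin{remark}
Theorem~\ref{thm: main} imposes no restriction that the proof in \cite{RyuChoi} avoids. That proof deduces $e\to0$ from $\dot V\le e^\top A_ce$ for its Lyapunov function $V$, which uses $A_c+A_c^\top\prec0$. Its Eq.~(22) also uses
\[
    \tilde\theta^\top\Gamma^{-1}\hat\theta\le
    \|\Gamma^{-1}\|\,\|\tilde\theta\|\,(\bar\theta-\|\tilde\theta\|),
    \qquad\tilde\theta\triangleq\theta^*-\hat\theta .
\]
At $\theta^*=-\hat\theta=\bar\theta v$ with $\|v\|=1$, this reads $v^\top\Gamma^{-1}v\ge\|\Gamma^{-1}\|$. Hence it is valid on the whole weight ball only for scalar $\Gamma$.
\end{remark}

\section{Counterexamples}\label{sec: examples}

Two closed loops are constructed that satisfy Assumption~\ref{assum: bounds} and \eqref{eq: original gain} but have an equilibrium with $e\ne0$. Both use $n=2$ and any CNN of \cite{RyuChoi} with $\tanh$ activation functions and at least one hidden fully-connected layer.

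Such a network has the form $\Phi=b+W^\top\tanh(h)$, where $b\in\mathbb{R}^2$ is the output bias, $W$ is the output weight matrix, and $h$ vanishes when the remaining weights are zero. List $b$ first in $\theta$. Then, for all $X$ and $b$,
\begin{equation}
    \Phi(X,[b;0])=b,\qquad\Phi'(X,[b;0])=[I\;\;0].
    \label{eq: bias only}
\end{equation}
By compactness, $\Phi'$ is Lipschitz in $\theta$ on the unit ball, with a constant $L$ independent of $X$. Fix $\bar\theta\in(0,1]$ with $L\bar\theta\le0.01$. On the weight ball, $\|\Phi'\|\le1.01$, and the Taylor remainder is at most $\frac L2(2\bar\theta)^2\le0.02\bar\theta$.

Take $f(x)=A_cx+b^*$, $x_d=0$, and $\theta^*=[b^*;0]$ with $\|b^*\|<\bar\theta$. Then $\epsilon=0$, so $\Phi'_M=1.01$ and $\bar\Delta=0.02\bar\theta$ are valid for all inputs and all admissible weights. For any $\rho>0$, set
\[
    \delta\triangleq\bar\theta/33,\qquad k_s=35\delta,\qquad
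    \Gamma=\diag(G,\rho\bar\theta I),
\]
where $G\in\mathbb{R}^{2\times2}$ is symmetric with eigenvalues at least $\rho\bar\theta$. Then $\beta_1=1/\bar\theta$. If $\|A_c^{-1}\|\le0.01$, condition \eqref{eq: original gain} holds because
\[
    \beta_1\beta_2^2+\bar\Delta
    \le\Big(\frac{(1.01^2+1)^2}{4}+0.02\Big)\bar\theta
    <1.05\,\bar\theta<k_s .
\]
By \eqref{eq: bias only}, a constant $e$ with positive components and a constant $\hat\theta=[\hat b;0]$ with $\|\hat b\|<\bar\theta$ form a solution if
\begin{equation}
    A_ce+b^*-\hat b=k_s\begin{bmatrix}1\\1\end{bmatrix},\qquad
    -GA_c^{-\top}e=\rho\|e\|\hat b .
    \label{eq: equilibrium}
\end{equation}

\subsection{Effect of the Design Matrix}

Let $G=\rho\bar\theta I$, so that $\Gamma$ is scalar, and let
\[
    A_c=10^3\begin{bmatrix}-5&3\\-7&4\end{bmatrix},\qquad
    A_c^{-1}=10^{-3}\begin{bmatrix}4&-3\\7&-5\end{bmatrix}.
\]
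This $A_c$ has negative trace and positive determinant, so it is Hurwitz. Also, $\|A_c^{-1}\|\le10^{-3}\sqrt{99}<0.01$. The choice
\[
    e=10^{-3}k_s[1,2]^\top,\qquad
    \hat b=b^*=-\bar\theta A_c^{-\top}e/\|e\|
\]
satisfies \eqref{eq: equilibrium}, with $\|\hat b\|<0.01\bar\theta$. Therefore, the Hurwitz property cannot replace $A_c+A_c^\top\prec0$, even for scalar $\Gamma$.

\subsection{Effect of the Learning Rate Matrix}

Let
\[
    A_c=-10^3\begin{bmatrix}2&3\\3&5\end{bmatrix},\qquad
    G=10^4\sqrt2\,\rho\delta\begin{bmatrix}2&5\\5&13\end{bmatrix}.
\]
The two integer matrices have determinant $1$ and traces $7$ and $15$, so their eigenvalues exceed $1/7$ and $1/15$, respectively. Hence $A_c\prec0$, $\|A_c^{-1}\|<0.01$, and the eigenvalues of $G$ exceed $33\rho\delta=\rho\bar\theta$. Choose
\[
    e=10^{-3}\delta\begin{bmatrix}1\\1\end{bmatrix},\quad
    b^*=\delta\begin{bmatrix}30\\13\end{bmatrix},\quad
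    \hat b=-\delta\begin{bmatrix}10\\30\end{bmatrix}.
\]
Both biases have norm less than $33\delta=\bar\theta$. The first equation in \eqref{eq: equilibrium} holds because $A_ce=-\delta[5,8]^\top$. Since $-A_c^{-\top}e=10^{-6}\delta[2,-1]^\top$, both sides of the second equal $-10^{-2}\sqrt2\,\rho\delta^2[1,3]^\top$. Therefore, \eqref{eq: original gain} is insufficient for general $\Gamma$, even for symmetric negative-definite $A_c$.

\section{Conclusion and Future Work}

This letter reduces the tracking theorem of \cite{RyuChoi} to the scalar inequalities \eqref{eq: weight ineq} and \eqref{eq: error ineq}. Under Assumption~\ref{assum: bounds} and $A_c+A_c^\top\prec0$, they give 1) convergence under the original gain condition for scalar learning rates, and 2) convergence under \eqref{eq: gain} for all symmetric positive-definite learning rate matrices. Two counterexamples show that the printed statement needs correction in both $A_c$ and $\Gamma$. Determining the smallest sufficient gain is left for future work.

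\section*{APPENDIX}

\subsection*{Diagonal Design Matrices}

Every simulation in \cite{RyuChoi} uses a diagonal $A_c$. In that case, the printed gain condition needs no correction.

\begin{proposition}
Let $A_c$ be diagonal and Hurwitz, and let $\Gamma$ be any symmetric positive-definite matrix. If $\Phi'_M\bar\theta+\bar\Delta\le k_s$, and in particular if \eqref{eq: original gain} holds, then every solution that satisfies Assumption~\ref{assum: bounds} has $e\to0$.
\end{proposition}

\begin{proof}
By \eqref{eq: amgm}, condition \eqref{eq: original gain} implies $\Phi'_M\bar\theta+\bar\Delta\le k_s$. The matrix $P\triangleq-A_c^{-1}$ is diagonal and positive definite, so $(Pe)^\top\sgn(e)\ge\|Pe\|$. Let $U\triangleq\frac12e^\top Pe+\frac12\hat\theta^\top\Gamma^{-1}\hat\theta$. The terms $\mp(Pe)^\top\hat\Phi'\hat\theta$ from \eqref{eq: error} and \eqref{eq: adaptation} cancel in $\dot U$, and the damping and projection terms are nonpositive. Thus
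\[
    \dot U\le-\|e\|^2+\|Pe\|\big(\|\hat\Phi'\theta^*+\Delta\|-k_s\big)\le-\|e\|^2 .
\]
Hence $e$ is bounded and square integrable, and $\dot e$ is bounded by \eqref{eq: error}. Barbalat's lemma \cite[Lemma 8.2]{Khalil} states that a uniformly continuous function with a convergent integral over $[0,\infty)$ tends to zero. Applying it to $\|e\|^2$ gives $e\to0$.
\end{proof}

\end{document}
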